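# Existence and uniqueness thresholds for extended general mixed variational inequalities with Lipschitz data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the extended general mixed variational inequality $h(u)=J_\varphi^\rho(g(u)-\rho T(u))$ in a Hilbert space. The three operators are Lipschitz continuous, $h$ is $\pi$-strongly monotone and $g-\rho T$ is $k\pi$-Lipschitz continuous. The existence and uniqueness theorem of Balooee and Cho covers part of the range $k<1$. For each proper convex lower semicontinuous $\varphi$ whose domain is not a point, we ask how large $k$ may be if all such problems are to be solvable. The threshold for unique solvability is $1+\rho m$, where $m$ is the modulus of strong convexity of $\varphi$. Our main result places the threshold for solvability between $1+\rho\omega$ and $1+\rho m+C\rho(\omega-m)$, where $C$ is an absolute constant. The modulus $\omega\ge m$ measures the compactness of $\varphi$ and its growth along connected sets. The lower bound is exact for semialgebraic $\varphi$ on $\mathbb R^n$, but not in general. The restriction on $k$ can be removed from the existence statement if and only if, for every $c>0$, all connected components of $\{x:\varphi(x)\le c(1+\|x\|^2)\}$ are compact. In the range of unique solvability, a modified resolvent algorithm involving a nearly uniformly $L$-Lipschitzian mapping that fixes the solution converges strongly for every $L$.

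**Keywords** Mixed variational inequalities · Resolvent operator · Lipschitz perturbations · Measure of noncompactness · Nearly uniformly Lipschitzian mappings · Dynamical systems

**Mathematics Subject Classification** Primary 47J20; Secondary 47H05 · 47H08 · 47H10 · 49J40

## 1 Introduction

Since the work of Stampacchia [22], a standard way to solve a variational inequality has been to rewrite it as a fixed point equation. For a mixed inequality, which contains a convex function $\varphi$, the equation involves the resolvent $J_\varphi^\rho=(I+\rho\partial\varphi)^{-1}$. Noor [17] studied inequalities with three operators over a convex set, and Noor, Noor and Yaqoob [18] studied mixed inequalities with two operators. Balooee and Cho [2] combined the two models and arrived at the equation

$$h(u)=J_\varphi^\rho(g(u)-\rho T(u)).\tag{1.1}$$

They assume that $T$, $g$, $h$ are Lipschitz continuous with constants $\xi$, $\theta$, $\varrho$, that $h$ is $\pi$-strongly monotone, and that $T$ is $\kappa$-strongly monotone with respect to $g$. Their Theorem 3.2 gives a unique solution under a condition on the constants which ensures that

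$$\psi:=\sqrt{1-2\pi+\varrho^2}+\sqrt{\theta^2-2\rho\kappa+\rho^2\xi^2}<1.\tag{1.2}$$

The other theorems of [2] rest on this one. They include exponential stability of a resolvent dynamical system and, when $L\psi<1$, convergence of an iteration involving a nearly uniformly $L$-Lipschitzian mapping in the sense of Sahu [21]. The approach was carried over to systems in [19]. A condition of the same shape as (1.2) appears in recent work on inverse mixed inequalities [23, Theorem 3.1]. Conditions of this kind take no account of $\varphi$.

Existence without contractivity is the subject of topological methods. These include Darbo's theorem [6], operators of class $(S_+)$ [5], nonlinear spectral theory [11] and exceptional families [14]; see [1] for recent sufficient conditions. The converse results closest to ours concern a closed convex subset $K$ of a Hilbert space. Ray [20] proved that $K$ is bounded if all its nonexpansive self-mappings have fixed points. Lin and Sternfeld [16] proved that $K$ is compact if all its Lipschitz self-mappings have fixed points. The radius theorems of [8,9,12] also measure the smallest perturbation that destroys a property, but they concern regularity or monotonicity near a given point.

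In this paper we ask what should replace (1.2) for a given $\varphi$ whose domain is not a point. We consider all Lipschitz data for which $h$ is $\pi$-strongly monotone and $g-\rho T$ is $k\pi$-Lipschitz continuous. Under (1.2) one can take $k<1$. In terms of two moduli $0\le m\le\omega\le\infty$ of $\varphi$, defined in Sect. 2, we prove the following.

1. All these problems are uniquely solvable if $k<1+\rho m$, and one of them has two solutions if $k>1+\rho m$. The case of equality is also characterized (Theorem 3.2).
2. All these problems are solvable if $k<1+\rho\omega$, and one of them has no solution if $k>1+\rho m+C\rho(\omega-m)$. The constant $C$ does not depend on the space, on $\varphi$ or on $\rho$ (Theorems 3.4 and 4.4).
3. Condition (1.2) can be deleted from the existence statement of [2] exactly when all components of the sets $\{\varphi\le c(1+\|\cdot\|^2)\}$, $c>0$, are compact (Theorem 4.5).
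4. If the resolvent is compact and asymptotically homogeneous, as it is for semialgebraic $\varphi$ on $\mathbb R^n$, the solvability threshold equals $1+2\rho\liminf_{\|x\|\to\infty}\varphi(x)/\|x\|^2$ (Theorem 4.6).

The positive statements adapt classical methods. The main contribution is the converse in items 2 and 3, which we believe to be new even in $\mathbb R^2$. Its key step, Lemma 4.1, replaces an arbitrary unbounded connected set by a Lipschitz curve that escapes at a linear rate, with constants independent of the dimension. Sections 5 and 6 extend the convergence and stability results [2, Theorems 5.2 and 8.5] within the range $k\le1+\rho m$.

## 2 Formulation and basic facts

Let $\mathcal H$ be a real Hilbert space and $\rho>0$. Let $\varphi:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. We exclude the trivial case in which $\operatorname{dom}\varphi$ is a single point. We write $J=J_\varphi^\rho$ and $\Phi=\frac12\|\cdot\|^2+\rho\varphi$, and we use the conventions $1/\infty=0$ and $1/0=\infty$. Topological terms refer to the norm topology unless stated otherwise.

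Given $T,g,h:\mathcal H\to\mathcal H$, the problem is to find $u\in\mathcal H$ such that

$$\langle\rho T(u)+h(u)-g(u),\,w-h(u)\rangle\ge\rho\varphi(h(u))-\rho\varphi(w),\qquad\forall w\in\operatorname{dom}\varphi.\tag{2.1}$$

This says that $g(u)-\rho T(u)-h(u)\in\rho\partial\varphi(h(u))$, so (2.1) is equivalent to (1.1).

*Remark 2.1* In [2] the inequality is printed with $g(v)$ in place of $w$ and $\varphi(u)$ in place of $\varphi(h(u))$, but the proofs there concern (1.1). The two need not agree. For $\mathcal H=\mathbb R$, $\rho=1$, $T=g=I$, $h(u)=u+2$ and $\varphi$ the indicator function of $[0,1]$, equation (1.1) gives $u=-2$, where $\varphi(u)=+\infty$. We therefore work with (2.1). It coincides with the printed inequality when $h=I$ and $g$ is onto, as in all the counterexamples below.

**Definition 2.2** For $k\ge0$, let $\mathcal D(k)$ be the class of triples $(T,g,h)$ of Lipschitz continuous self-mappings of $\mathcal H$ such that, for some $\pi>0$ and all $u,v\in\mathcal H$,

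$$\langle h(u)-h(v),u-v\rangle\ge\pi\|u-v\|^2,\qquad\|(g-\rho T)(u)-(g-\rho T)(v)\|\le k\pi\|u-v\|.$$

Such a triple is *special* if $h=I$, $T$ is a positive multiple of $I$, and $g$ is strongly monotone. The *solvability threshold* is

$$k^*=\sup\{k\ge0:\ (2.1)\text{ has a solution for every triple in }\mathcal D(k)\}.$$

A special triple satisfies $\langle T(u)-T(v),g(u)-g(v)\rangle\ge\kappa\|u-v\|^2$ for some $\kappa>0$. Hence it meets all the monotonicity and continuity hypotheses of [2, Theorem 3.2].

Under those hypotheses, the second root in (1.2) is a Lipschitz constant of $g-\rho T$. The first root is at least $1-\pi$, because $\varrho\ge\pi$. Thus (1.2) places the triple in $\mathcal D(k)$ for some $k<1$.

**Definition 2.3** Let $m$ be the largest $c\ge0$ for which $\varphi-\frac c2\|\cdot\|^2$ is convex. Put

$$\varphi_0=\varphi-\tfrac m2\|\cdot\|^2,\qquad k_1=1+\rho m.$$

A real number $c$ is an *escape level* of $\varphi$ if one of the following holds.

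**(E1)** There are bounded sequences $\{x_n\}$ and $\{y_n\}$, with $y_n\in\partial\varphi(x_n)$, such that

$$x_n\rightharpoonup\bar x,\qquad\|x_n-\bar x\|\to d>0,\qquad\limsup_{n\to\infty}\langle y_n,x_n-\bar x\rangle\le cd^2.$$

**(E2)** There are an unbounded connected set $\Gamma\subset\mathcal H$ and a selection $y(x)\in\partial\varphi(x)$, $x\in\Gamma$, not necessarily continuous, such that

$$\sup_{x\in\Gamma}\frac{\|y(x)\|}{1+\|x\|}<\infty,\qquad\limsup_{x\in\Gamma,\ \|x\|\to\infty}\frac{\langle y(x),x\rangle}{\|x\|^2}\le c.$$

We denote by $\omega=\omega(\varphi)$ the infimum of the escape levels, with $\inf\emptyset=\infty$.

The number $m$ exists and is finite because convexity passes to pointwise limits and $\operatorname{dom}\varphi$ contains a segment. We have $\partial\varphi=\partial\varphi_0+mI$. Condition (E1) expresses a failure of property $(S_+)$ for $\partial\varphi-cI$, and it cannot occur in finite dimensions.

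**Lemma 2.4**

(a) *Under* (E1), *$\bar x\in\operatorname{dom}\varphi$ and $\limsup\varphi(x_n)\le\varphi(\bar x)+cd^2$.*

(b) *Under* (E2), *$\varphi(x)/(1+\|x\|^2)$ is bounded above on $\Gamma$, and $\limsup_{x\in\Gamma,\|x\|\to\infty}\varphi(x)/\|x\|^2\le c$.*

(c) *$\omega(\varphi_0)=\omega-m\ge0$.*

*Proof* For $a\in\operatorname{dom}\varphi$ and $y\in\partial\varphi(x)$ we have $\varphi(x)\le\varphi(a)+\langle y,x-a\rangle$. This gives (b). Under (E1) it shows that $\varphi(x_n)$ is bounded above, so $\bar x\in\operatorname{dom}\varphi$ by weak lower semicontinuity. Taking $a=\bar x$ gives (a).

Escape levels are nonnegative. This follows from (a) and weak lower semicontinuity, or from (b) and the existence of a continuous affine minorant. The same applies to $\varphi_0$. Finally, replacing $y$ by $y-mx$ lowers the level by $m$ in both (E1) and (E2), since $\langle x_n,x_n-\bar x\rangle\to d^2$ in (E1). This replacement is reversible, which proves (c). ∎

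We recall the known results that will be used.

**Lemma 2.5** [3]

(a) *The conjugate $\Phi^*$ is finite and differentiable, and $\nabla\Phi^*=J$. For $a>0$, $J$ is $(1/a)$-Lipschitz continuous if and only if $\Phi-\frac a2\|\cdot\|^2$ is convex. Hence the least Lipschitz constant of $J$ is $1/k_1$.*

(b) *A Lipschitz continuous monotone mapping on $\mathcal H$ is maximal monotone, and so is its sum with a maximal monotone operator. If $M$ is maximal monotone, then $M+\varepsilon I$ is onto for $\varepsilon>0$, and the graph of $M$ is sequentially closed in the weak $\times$ strong topology.*

(c) *A Lipschitz continuous $\pi$-strongly monotone mapping on $\mathcal H$ is a bijection with $(1/\pi)$-Lipschitz continuous inverse.*

For a bounded set $E$, let $\chi(E)$ be the infimum of the numbers $r$ such that finitely many balls of radius $r$ cover $E$. The function $\chi$ is monotone, vanishes exactly on relatively compact sets, and satisfies $\chi(\operatorname{conv}(E\cup\{0\}))=\chi(E)$. If $B:\mathcal H\to\mathcal H$ is $k$-Lipschitz continuous, then $\chi(B(E))\le k\chi(E)$.

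**Lemma 2.6** (Darbo [6]; see [7, Sect. 9]) *Let $F$ be a continuous self-mapping of a nonempty closed bounded convex set $K$. If there is $\beta<1$ with $\chi(F(E))\le\beta\chi(E)$ for all $E\subset K$, then $F$ has a fixed point.*

**Lemma 2.7** (Lin and Sternfeld [16]) *A convex subset of a normed space which is not totally bounded has a Lipschitz continuous self-mapping $Z_0$ with $\inf_x\|Z_0(x)-x\|>0$.*

We apply Lemma 2.7 once, to the closed convex hull $\Delta$ of the standard basis of $\ell^2$. This fixes absolute constants $\Lambda,\delta>0$ and a $\Lambda$-Lipschitz continuous mapping $Z_0:\Delta\to\Delta$ with $\|Z_0(x)-x\|\ge\delta$ on $\Delta$.

## 3 Existence and uniqueness of solutions

We first reduce the three operators to one.

**Lemma 3.1** *Let $(T,g,h)\in\mathcal D(k)$. Then $B=(g-\rho T)\circ h^{-1}$ is $k$-Lipschitz continuous, and $u$ solves* (2.1) *if and only if $x=h(u)$ satisfies*

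$$B(x)\in x+\rho\partial\varphi(x),\quad\text{that is,}\quad x=J(B(x)).\tag{3.1}$$

*Every $k$-Lipschitz continuous $B:\mathcal H\to\mathcal H$ arises in this way from a special triple in $\mathcal D(k)$.*

*Proof* The first part follows from (1.1) and Lemma 2.5(c). For the second, take $h=I$, $T=\rho^{-1}(k+1)I$ and $g=(k+1)I+B$. Then $g$ is $1$-strongly monotone. ∎

We call $\partial\varphi_0$ *one-to-one* if its values at distinct points are disjoint. The existence argument in part (b) of the next theorem is that of Brézis and Haraux [4].

**Theorem 3.2**

(a) *If $k<k_1$, then* (2.1) *has exactly one solution for every triple in $\mathcal D(k)$.*

(b) *Problem* (2.1) *has a solution for every triple in $\mathcal D(k_1)$ if and only if $\partial\varphi_0$ is onto. It has at most one solution for every such triple if and only if $\partial\varphi_0$ is one-to-one.*

(c) *If $k>k_1$, then* (2.1) *has at least two solutions for some special triple in $\mathcal D(k)$.*

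*Proof* (a) By Lemma 2.5(a), $J\circ B$ is a contraction with constant $k/k_1$.

(b) Put $M=\rho\partial\varphi_0$ and $Y=k_1I-B$. Then (3.1) reads $0\in M(x)+Y(x)$. For $B(x)=k_1x+\rho p$, with $p\in\mathcal H$, this is the inclusion $p\in\partial\varphi_0(x)$. Hence both conditions are necessary.

Now let $B$ be any $k_1$-Lipschitz continuous mapping. Squaring its Lipschitz inequality gives

$$\|Y(x)-Y(x')\|^2\le2k_1\langle Y(x)-Y(x'),x-x'\rangle.\tag{3.2}$$

If $x$ and $x'$ are solutions, the right side is nonpositive by the monotonicity of $M$. Therefore $-Y(x)=-Y(x')\in M(x)\cap M(x')$. This proves the assertion on uniqueness.

Suppose that $M$ is onto. By (3.2) and Lemma 2.5(b), $M+Y$ is maximal monotone. So for $0<\varepsilon\le1$ there is $x_\varepsilon$ with $-\varepsilon x_\varepsilon\in M(x_\varepsilon)+Y(x_\varepsilon)$. Fix $w\in\mathcal H$, choose $a$ with $w-Y(0)\in M(a)$, and put $p_\varepsilon=Y(x_\varepsilon)-Y(0)$. The monotonicity of $M$ and (3.2) give

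$$\begin{aligned}\langle w,x_\varepsilon-a\rangle&\le-\langle\varepsilon x_\varepsilon+p_\varepsilon,x_\varepsilon-a\rangle\\&\le\varepsilon\big(\langle x_\varepsilon,a\rangle-\|x_\varepsilon\|^2\big)+\langle p_\varepsilon,a\rangle-\frac{\|p_\varepsilon\|^2}{2k_1}\le\Big(\frac14+\frac{k_1}2\Big)\|a\|^2.\end{aligned}$$

Since $w$ is arbitrary, the uniform boundedness principle shows that $\{x_\varepsilon\}$ is bounded. By Lemma 2.5(b), the weak limit of a subsequence of $\{x_{1/n}\}$ is a solution.

(c) Since $J$ is not $(1/k)$-Lipschitz continuous, there are $z,z'$ such that $x=J(z)$ and $x'=J(z')$ satisfy $\|z-z'\|<k\|x-x'\|$. The mapping

$$B(v)=z+\frac{\langle v-x,x'-x\rangle}{\|x'-x\|^2}(z'-z)$$

is $k$-Lipschitz continuous, and both $x$ and $x'$ solve (3.1). ∎

Solutions may continue to exist after uniqueness is lost. To show this we need an estimate for the resolvent.

**Lemma 3.3** *For every bounded set $E$, $\chi(J(E))\le\chi(E)/(1+\rho\omega)$.*

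*Proof* We may assume that $\chi(J(E))>0$. Let $0<t<\chi(J(E))$ and $s>\chi(E)$. The bounded set $J(E)$ does not lie within distance $t$ of any finite-dimensional subspace, since otherwise $\chi(J(E))\le t$. Hence we can choose inductively $z_n\in E$ such that $x_n=J(z_n)$ satisfies

$$\operatorname{dist}(x_n,V_{n-1})>t,\qquad V_0=\{0\},\quad V_n=\operatorname{span}\{x_1,\dots,x_n\}.$$

Along a subsequence, $x_n\rightharpoonup\bar x$, $\|x_n-\bar x\|\to d$, and $\|z_n-a\|\le s$ for one point $a$. The point $\bar x$ lies in the closure of $\bigcup_nV_n$, so $\operatorname{dist}(\bar x,V_{n-1})\to0$ and $d\ge t$.

The vectors $y_n=(z_n-x_n)/\rho\in\partial\varphi(x_n)$ are bounded, and

$$\rho\langle y_n,x_n-\bar x\rangle=\langle z_n-a,x_n-\bar x\rangle+\langle a-\bar x,x_n-\bar x\rangle-\|x_n-\bar x\|^2.$$

Along the subsequence, the upper limit of this expression is at most $sd-d^2\le(s/t-1)d^2$. By (E1), $1+\rho\omega\le s/t$. Letting $s\to\chi(E)$ and $t\to\chi(J(E))$ proves the lemma. ∎

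The next proof uses the cut-off form of the Leray–Schauder continuation argument (see [13]).

**Theorem 3.4** *If $k<1+\rho\omega$, then* (2.1) *has a solution for every triple in $\mathcal D(k)$.*

*Proof* Let $B$ be as in Lemma 3.1 and put $F=B\circ J$. It is enough to find a fixed point $z$ of $F$, for then $J(z)$ solves (3.1). By Lemma 3.3, $\chi(F(E))\le\beta\chi(E)$ for bounded $E$, where $\beta=k/(1+\rho\omega)<1$. The set

$$\Sigma=\{z\in\mathcal H:\ z=tF(z)\text{ for some }t\in[0,1]\}$$

is closed and contains $0$. A bounded set $E\subset\Sigma$ lies in $\operatorname{conv}(F(E)\cup\{0\})$. Hence $\chi(E)\le\beta\chi(E)$, and $E$ is relatively compact.

We claim that the component $\Sigma_*$ of $0$ in $\Sigma$ is bounded. Every $z\in\Sigma$ satisfies $\|z\|\le k\|J(z)\|+\|B(0)\|$. So if $\Sigma_*$ were unbounded, $\Gamma=J(\Sigma_*)$ would be unbounded and connected. For $x\in\Gamma$ choose $z\in\Sigma_*$ with $J(z)=x$, and put $y(x)=(z-x)/\rho\in\partial\varphi(x)$. Then

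$$\rho\|y(x)\|\le(k+1)\|x\|+\|B(0)\|,\qquad\rho\langle y(x),x\rangle\le(k-1)\|x\|^2+\|B(0)\|\,\|x\|.$$

By (E2), $\omega\le(k-1)/\rho$, contrary to the hypothesis. This proves the claim.

Choose $R$ with $\Sigma_*\subset\{\|z\|<R\}$. In the compact space $\Sigma_R=\Sigma\cap\{\|z\|\le R\}$, the component of $0$ is $\Sigma_*$. It equals the intersection of the open-and-closed subsets containing $0$ [10, Theorem 6.1.23]. By compactness, one such subset $\Sigma_0$ misses the sphere $\{\|z\|=R\}$.

Thus $\Sigma_0$ is compact and $\Sigma\setminus\Sigma_0$ is closed. Choose $r>0$ such that $\operatorname{dist}(z,\Sigma_0)\ge r$ on $\Sigma\setminus\Sigma_0$, and put

$$\eta(z)=\max\{0,\,1-\operatorname{dist}(z,\Sigma_0)/r\}.$$

The continuous mapping $z\mapsto\eta(z)F(z)$ has bounded range and sends each set $E$ into $\operatorname{conv}(F(E)\cup\{0\})$. Lemma 2.6, applied on a large ball, gives a fixed point $z$, which belongs to $\Sigma$. If $z\notin\Sigma_0$, then $\eta(z)=0$ and so $z=0\in\Sigma_0$, a contradiction. Hence $\eta(z)=1$ and $z=F(z)$. ∎

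## 4 Nonexistence of solutions and the solvability threshold

We now show that each of (E1) and (E2) produces a problem without solutions. The idea of pushing fixed points away along a ray goes back to Klee [15]. Here the Lipschitz constant has to be controlled, although the set $\Gamma$ in (E2) need not contain a curve and may turn back across arbitrarily many scales. The following lemma deals with this.

**Lemma 4.1** *Let $\Gamma\subset\mathcal H$ be unbounded and connected, and let $R>0$. There are $t_0\ge R$ and a $24$-Lipschitz continuous curve $p:[t_0,\infty)\to\mathcal H$ such that, for every $t\ge t_0$:*

(a) *$\|p(t)\|\ge t/4$;*

(b) *$p(t)$ lies on a segment whose endpoints belong to $\{x\in\Gamma:t/2\le\|x\|\le4t\}$.*

*Proof* Call two nonzero vectors $x,x'$ *linked* if $\langle x,x'\rangle\ge-\frac12\|x\|\|x'\|$. Among any three nonzero vectors two are linked, since otherwise the sum of the three normalized vectors would have negative squared norm.

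Regard a set of nonzero vectors as a graph whose edges are the linked pairs, and call the components of this graph *classes*. There are at most two classes. Two points of one class are joined by a chain of at most three links, because a shortest chain $v_0,v_1,\dots$ with four or more links would have $v_0,v_2,v_4$ pairwise unlinked.

Choose an integer $j_0$ such that $t_0=2^{j_0}$ exceeds both $R$ and $\inf_{x\in\Gamma}\|x\|$. By connectedness, the sets

$$\Gamma_j=\{x\in\Gamma:2^j\le\|x\|<2^{j+1}\},\qquad j\ge j_0,$$

are nonempty. Say that $x\in\Gamma_j$ *precedes* $x'\in\Gamma_{j+1}$ if they lie in the same class of $\Gamma_j\cup\Gamma_{j+1}$. This relation depends only on the class of $x$ in $\Gamma_j$ and the class of $x'$ in $\Gamma_{j+1}$.

Put $A_{j_0}=\Gamma_{j_0}$. Let $A_{j+1}$ consist of the points of $\Gamma_{j+1}$ preceded by a point of $A_j$, and let $A_j'=\Gamma_j\setminus A_j$. These sets have two properties:

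(i) No point of $A_j$ is linked to a point of $A_j'\cup A_{j+1}'$.

(ii) If $A_{j+1}'\ne\emptyset$, then no point of $A_{j+1}$ is linked to a point of $A_j'$.

Property (i) follows from the definition, since $A_j$ is a union of classes of $\Gamma_j$. To prove (ii), suppose that $a\in A_{j+1}$ is linked to $a'\in A_j'$. Take $r\in A_j$ preceding $a$, and take $s\in A_{j+1}'$. By (i), $r$ is linked to neither $a'$ nor $s$, so $a'$ and $s$ are linked. Then $s,a',a,r$ lie in one class of $\Gamma_j\cup\Gamma_{j+1}$. Hence $s\in A_{j+1}$, a contradiction.

We claim that every $A_j$ is nonempty. Otherwise $A_j=\emptyset$ for all large $j$, and there is a largest index $i\ge j_0$ with $A_i'=\emptyset$. Put

$$U'=\bigcup_{j>i}A_j',\qquad U=\Gamma\setminus U'.$$

Both sets are nonempty. Since $\Gamma$ is connected, some point lies in the closure of both, and its norm is at least $2^{i+1}$. Choose $a\in U$ and $a'\in U'$ so close to this point that they are linked and $\frac12<\|a\|/\|a'\|<2$. Then $a'\in A_l'$ for some $l>i$, and $a\in\Gamma_j$ with $|j-l|\le1$. In particular $j\ge i$, and so $a\in A_j$.

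The cases $l=j$ and $l=j+1$ contradict (i). The case $l=j-1$ contradicts (ii), because then $j>i$ and $A_j'\ne\emptyset$. The claim is proved.

There are therefore arbitrarily long finite sequences of classes of $\Gamma_{j_0},\Gamma_{j_0+1},\dots$, each preceding the next. Each $\Gamma_j$ has at most two classes, so König's lemma gives an infinite such sequence. Choose a point $x_j\in\Gamma_j$ from each of its classes.

Join $x_j$ to $x_{j+1}$ by a chain $x_j=v_0,v_1,v_2,v_3=x_{j+1}$ of consecutively linked points of $\Gamma_j\cup\Gamma_{j+1}$, allowing repetitions. On $[2^j,2^{j+1}]$ let $p$ traverse this polygon, covering each side at constant speed in time $2^j/3$. The vertices have norms in $[2^j,2^{j+2}]$, which gives (b). The sides have length at most $2^{j+3}$, so $p$ is $24$-Lipschitz continuous.

Finally, let $p(t)=\sigma v+(1-\sigma)v'$, where $v,v'$ are consecutive vertices and $\sigma\in[0,1]$. With $\alpha=\sigma\|v\|$ and $\alpha'=(1-\sigma)\|v'\|$, we have

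$$\|p(t)\|^2\ge\alpha^2+\alpha'^2-\alpha\alpha'\ge\tfrac14(\alpha+\alpha')^2.$$

Hence $\|p(t)\|\ge2^{j-1}\ge t/4$, which is (a). ∎

In the next two lemmas, $f$ is a proper convex lower semicontinuous function on $\mathcal H$. A mapping $W:\mathcal H\to\mathcal H$ *avoids* $\partial f$ if $W(x)\notin\partial f(x)$ for every $x$. Subtracting a continuous affine function from $f$ only translates $\partial f$. It therefore does not affect the existence of such a mapping with a given Lipschitz constant.

**Lemma 4.2** *Let $c>0$, and let $\Gamma$ be an unbounded connected set with $\limsup_{x\in\Gamma,\|x\|\to\infty}f(x)/\|x\|^2<c$. Then some $C_1c$-Lipschitz continuous mapping avoids $\partial f$, where $C_1=10^5$.*

*Proof* After subtracting an affine minorant, we may assume that $f\ge0$. Choose $R>0$ such that $f(x)\le c\|x\|^2$ for $x\in\Gamma$ with $\|x\|\ge R/2$. Let $p$ be the curve of Lemma 4.1. By convexity and Lemma 4.1(b), $f(p(t))\le16ct^2$. Define

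$$W(x)=512\,c\;p(t_0+8\|x\|).$$

Its Lipschitz constant is at most $512\cdot24\cdot8\,c<C_1c$.

Fix $x\in\operatorname{dom}f$ and put $t=t_0+8\|x\|$. Then $\|x\|<t/8\le\|p(t)\|/2$. Consequently

$$\langle W(x),p(t)-x\rangle>256\,c\,\|p(t)\|^2\ge16ct^2\ge f(p(t))-f(x).$$

Thus $W(x)\notin\partial f(x)$. For $x\notin\operatorname{dom}f$ the set $\partial f(x)$ is empty. ∎

**Lemma 4.3** *Let $c>0$. Suppose that $x_n\rightharpoonup\bar x\in\operatorname{dom}f$, $\|x_n-\bar x\|\to d>0$ and $\limsup f(x_n)\le f(\bar x)+cd^2$. Then some $C_2c$-Lipschitz continuous mapping avoids $\partial f$, where $C_2=8(\Lambda+1)/\delta^2$.*

*Proof* Put $\tilde f(v)=f(\bar x+dv)/(cd^2)$. If $\tilde W$ avoids $\partial\tilde f$, then $x\mapsto cd\,\tilde W((x-\bar x)/d)$ avoids $\partial f$, and its Lipschitz constant is $c$ times that of $\tilde W$. So we may assume that $\bar x=0$ and $c=d=1$.

By the Fenchel–Moreau theorem, $f$ has a continuous affine minorant $l$ with $l(0)\ge f(0)-1$. We have $l(x_n)\to l(0)$. Replacing $f$ by $f-l$, we obtain $f\ge0$ and $\limsup f(x_n)\le2$. Thus the closed convex set $D=\{f\le3\}$ contains $x_n$ for all large $n$.

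There is an orthonormal sequence $\{e_i\}$ with $\operatorname{dist}(e_i,D)\le\delta/2$. Indeed, suppose that $e_1,\dots,e_{i-1}$ have been chosen, and let $P$ be the orthogonal projection onto their span. Since $Px_n\to0$ and $\|x_n\|\to1$, we may take $e_i=(x_n-Px_n)/\|x_n-Px_n\|$ with $n$ large.

The function $\operatorname{dist}(\cdot,D)$ is convex and continuous, so it is at most $\delta/2$ on $K=\overline{\operatorname{conv}}\{e_i\}$. The set $K$ is isometric to $\Delta$, and we regard $Z_0$ as a self-mapping of $K$. Let $Z=Z_0\circ P_K$, where $P_K$ is the metric projection. Since $P_K$ is nonexpansive and fixes $Z(x)$,

$$\|Z(x)-x\|\ge\|Z_0(P_Kx)-P_Kx\|\ge\delta,\qquad\forall x\in\mathcal H.$$

The mapping $W=8\delta^{-2}(Z-I)$ is $C_2$-Lipschitz continuous. Given $x\in\operatorname{dom}f$, let $v=P_D(Z(x))$, so that $\|v-Z(x)\|\le\delta/2$. Then

$$\langle W(x),v-x\rangle\ge\frac8{\delta^2}\|Z(x)-x\|\Big(\|Z(x)-x\|-\frac\delta2\Big)\ge4>f(v)-f(x).$$

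Hence $W$ avoids $\partial f$. ∎

We can now prove the main theorem.

**Theorem 4.4** *Let $C=\max\{C_1,C_2\}$, an absolute constant. If $\omega<\infty$ and*

$$k>1+\rho m+C\rho(\omega-m),$$

*then* (2.1) *has no solution for some special triple in $\mathcal D(k)$. Consequently, whether $\omega$ is finite or not,*

$$\rho(\omega-m)\le k^*-k_1\le C\rho(\omega-m).\tag{4.1}$$

*In particular, $k^*>k_1$ if and only if $\omega>m$, and $k^*>1$ if and only if $\omega>0$.*

*Proof* Choose $c>\omega-m$ with $k_1+C\rho c\le k$. By Lemma 2.4(c), $c>0$ and $\varphi_0$ has an escape level smaller than $c$. Parts (a) and (b) of that lemma, applied to $\varphi_0$, show that $f=\varphi_0$ satisfies the hypothesis of Lemma 4.3 or of Lemma 4.2. So some $Cc$-Lipschitz continuous mapping $W$ avoids $\partial\varphi_0$.

The mapping $B=k_1I+\rho W$ is $k$-Lipschitz continuous. For this $B$, (3.1) reads $W(x)\in\partial\varphi_0(x)$, which has no solution. Lemma 3.1 supplies the special triple. The left inequality in (4.1) is Theorem 3.4. ∎

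The case $k^*=\infty$ can be described by the values of $\varphi$ alone.

**Theorem 4.5** *The following statements are equivalent.*

(a) *Problem* (2.1) *has a solution whenever $T,g,h$ are Lipschitz continuous and $h$ is strongly monotone.*

(b) *Problem* (2.1) *has a solution whenever, in addition, $T$ is strongly monotone with respect to $g$.*

(c) *For every $c>0$, each connected component of $E_c=\{x:\varphi(x)\le c(1+\|x\|^2)\}$ is compact.*

(d) *$\omega=\infty$.*

*Proof* Clearly (a) implies (b), and (d) implies (a) by Theorem 3.4.

Suppose that (c) fails, and let $\Gamma$ be a noncompact component of some $E_c$. It is closed, since $E_c$ is closed. If $\Gamma$ is unbounded, Lemma 4.2 applies to $\varphi$ with the constant $2c$. If $\Gamma$ is bounded, it contains a sequence with $x_n\rightharpoonup\bar x$ and $\|x_n-\bar x\|\to d>0$. The values $\varphi(x_n)$ are then bounded above, so $\bar x\in\operatorname{dom}\varphi$ and Lemma 4.3 applies with a sufficiently large constant.

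In either case a Lipschitz continuous mapping $W$ avoids $\partial\varphi$. The special triple corresponding to $B=I+\rho W$ violates (b). Thus (b) implies (c).

Finally, suppose that $\omega<\infty$. If (E2) holds, then Lemma 2.4(b) shows that $\Gamma$ lies in some $E_c$, which therefore has an unbounded component. If (E1) holds, then by Lemma 2.4(a) the sequence $\{x_n\}$ lies in the convex subset $\{\varphi\le c\}$ of $E_c$ for some $c>0$. So one component of $E_c$ contains a sequence with no convergent subsequence. Thus (c) implies (d). ∎

For functions that behave regularly at infinity, the lower bound in (4.1) is exact.

**Theorem 4.6** *Suppose that $J$ maps bounded sets to relatively compact sets, and that $J(tz)/t$ converges as $t\to\infty$, uniformly for $\|z\|=1$. Then*

$$k^*=1+\rho\omega,\qquad\omega=\liminf_{\|x\|\to\infty}\frac{2\varphi(x)}{\|x\|^2}.$$

*The hypotheses hold if $\mathcal H=\mathbb R^n$ and the epigraph of $\varphi$ is semialgebraic.*

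*Proof* The limit $J_\infty(z)=\lim_{t\to\infty}J(tz)/t$ exists for all $z$ and is positively homogeneous. Moreover, $\|J(z)-J_\infty(z)\|=o(\|z\|)$ as $\|z\|\to\infty$. Put

$$\ell=\sup_{\|z\|=1}\|J_\infty(z)\|\le1,\qquad Q(z)=\tfrac12\langle J_\infty(z),z\rangle.$$

Integrating $\nabla\Phi^*=J$ along $[0,z]$ gives $\Phi^*(z)=Q(z)+o(\|z\|^2)$. Divide the inequality $\Phi^*(tw)\ge\Phi^*(tz)+\langle J(tz),tw-tz\rangle$ by $t^2$ and let $t\to\infty$. This yields

$$\langle J_\infty(z),w\rangle\le Q(z)+Q(w),\qquad\forall z,w\in\mathcal H.\tag{4.2}$$

Taking suprema over unit vectors, we get $\ell\le2\sup_{\|z\|=1}Q(z)\le\ell$. Hence $\limsup_{\|z\|\to\infty}2\Phi^*(z)/\|z\|^2=\ell$.

For $a>0$ and $b\in\mathbb R$, the inequalities $\Phi\ge\frac a2\|\cdot\|^2-b$ and $\Phi^*\le\frac1{2a}\|\cdot\|^2+b$ are equivalent. Since $\Phi$ is bounded below and $\Phi^*$ is bounded on bounded sets, it follows that

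$$\frac1\ell=\liminf_{\|x\|\to\infty}\frac{2\Phi(x)}{\|x\|^2}=1+\rho\liminf_{\|x\|\to\infty}\frac{2\varphi(x)}{\|x\|^2}.$$

In view of Theorem 3.4, it remains to prove that $k^*\le1/\ell\le1+\rho\omega$.

Let $k\ell>1$, and choose a unit vector $e$ with $k\|J_\infty(e)\|>1$. There is $b>0$ such that $t<k\|J(te)\|+b$ for all $t\ge0$. The mapping $B(x)=(k\|x\|+b)e$ is $k$-Lipschitz continuous. A solution of (3.1) would satisfy $x=J(te)$ with $t=k\|x\|+b$, which is impossible. Thus $k^*\le1/\ell$.

Next let $c$ be an escape level. Condition (E1) cannot hold, since the sequence $x_n=J(x_n+\rho y_n)$ would be relatively compact. So (E2) holds. For $x\in\Gamma$ put $z=x+\rho y(x)$. Then $J(z)=x$ and $\|z\|=O(\|x\|)$, whence $\|x-J_\infty(z)\|=o(\|x\|)$ as $\|x\|\to\infty$. In particular, $\ell>0$.

Take $w=J_\infty(z)/\ell$ in (4.2) and use $Q(w)\le\ell\|w\|^2/2$. We obtain $\langle J_\infty(z),z\rangle\ge\|J_\infty(z)\|^2/\ell$. Therefore

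$$\|x\|^2+\rho\langle y(x),x\rangle=\langle z,x\rangle\ge\big(1/\ell-o(1)\big)\|x\|^2.$$

Hence $1+\rho c\ge1/\ell$, as required.

In the semialgebraic case, the graph of $J$ is semialgebraic by the Tarski–Seidenberg theorem. Each coordinate of $t\mapsto J(tz)/t$ is then a bounded semialgebraic function on $[1,\infty)$, so it is eventually monotone and converges. The mappings $z\mapsto J(tz)/t$ are nonexpansive, so the convergence is uniform on the compact unit sphere. ∎

The following examples illustrate these results and their limits.

*Example 4.7* Let $\varphi$ be the indicator function of a closed convex set $K$ with more than one point. Then $m=0$. If $K$ is compact, then $\omega=\infty$. Otherwise the zero subgradients show that $\omega=0$. Moreover, $\partial\varphi$ is onto exactly when $K$ is bounded. So all problems in $\mathcal D(k)$ are solvable precisely when $k<1$, or $k=1$ and $K$ is bounded, or $K$ is compact. This is the known picture of [16,20].

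*Example 4.8* Let $\varphi(x)=\frac12(|x_1|+\dots+|x_n|)^2$ on $\mathbb R^n$, $n\ge2$. This function is constant on a segment, so $m=0$. Theorem 4.6 gives $\omega=1$. The threshold for unique solvability is $1$, while the solvability threshold is $1+\rho$.

*Example 4.9* On $\mathcal H=L^2(0,1)$ let $\varphi(u)=\int_0^1|u'|^q$ for $u\in W_0^{1,q}(0,1)$, and $\varphi(u)=+\infty$ otherwise, where $q>2$. Since $\varphi(u)\ge\|u\|^q$, each $E_c$ is bounded in $\mathcal H$. It is therefore bounded in $W_0^{1,q}(0,1)$, and so compact in $\mathcal H$. Hence $k^*=\infty$.

Superquadratic growth is not necessary for this conclusion. Put $r_j=2^{3^j}$ for $j\ge0$. Let $s=0$ on $[0,r_0)$ and $s=r_j^2$ on $[r_j,r_{j+1})$, and define $\varphi(x)=\int_0^{\|x\|}s(r)\,dr$ on $\mathbb R^n$. On the sphere of radius $2r_j$ we have $\varphi\ge r_j^3$. Each $E_c$ thus misses arbitrarily large spheres, and $k^*=\infty$ by Theorem 4.5.

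On the sphere of radius $r_{j+1}$, however, $\varphi(x)\le\|x\|^{5/3}$. So $\liminf\varphi(x)/\|x\|^2=0$, and the convergence hypothesis in Theorem 4.6 cannot be omitted.

*Example 4.10* The constant $C$ in (4.1) cannot be replaced by $1$. In polar coordinates $(r,\vartheta)$ on $\mathbb R^2$, put

$$\varphi=r^2\big(\tfrac12+\varepsilon\cos s\big),\qquad s=\vartheta-\ln r,\qquad\varphi(0)=0.$$

The function $r^2\cos s$ has a Lipschitz gradient, so $\varphi$ is convex for small $\varepsilon>0$. The radial and angular components of $\nabla\varphi/r$ are $1+\varepsilon(2\cos s+\sin s)$ and $-\varepsilon\sin s$. Hence $\omega=1-\sqrt5\,\varepsilon$, the value being attained along a spiral $s=\text{const}$.

The angular component does not vanish where the radial one is least. Therefore

$$k':=\min_{x\ne0}\frac{\|x+\rho\nabla\varphi(x)\|}{\|x\|}>1+\rho\omega.$$

We have $\|J(z)\|\le\|z\|/k'$. If $B$ is $k$-Lipschitz continuous and $k<k'$, then $B\circ J$ maps a large ball into itself. Brouwer's theorem gives $k^*\ge k'>1+\rho\omega$.

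## 5 Nearly uniformly Lipschitzian mappings and convergence analysis

A mapping $S:\mathcal H\to\mathcal H$ is *nearly uniformly $L$-Lipschitzian* [21] if there are numbers $b_n\ge0$ with $b_n\to0$ such that

$$\|S^nx-S^ny\|\le L(\|x-y\|+b_n),\qquad\forall x,y\in\mathcal H,\ n\ge1.$$

We extend [2, Theorem 5.2] to the whole range of unique solvability and to every $L$. The tools are standard: relaxation, inner iterations and Browder–Tikhonov regularization.

Let $(T,g,h)\in\mathcal D(k)$ with $k\le k_1$. Let $\pi$ be as in Definition 2.2, and let $\varrho$ be a Lipschitz constant of $h$. Put

$$G=h-J\circ(g-\rho T),\qquad\nu=\pi(1-k/k_1)\ge0.$$

The zeros of $G$ are the solutions of (2.1). The mapping $J\circ(g-\rho T)$ has Lipschitz constant at most $k\pi/k_1\le\varrho$, so

$$\langle G(u)-G(v),u-v\rangle\ge\nu\|u-v\|^2,\qquad\|G(u)-G(v)\|\le2\varrho\|u-v\|.\tag{5.1}$$

**Algorithm 5.1** Choose $\alpha_n\in[0,1]$ with $\sum\alpha_n=\infty$, and $\varepsilon_n\ge0$ with $\varepsilon_n\to0$ and $\nu+\varepsilon_n>0$. Choose $\tau_n>0$ and integers $N_n\ge1$. Starting from any $u_0\in\mathcal H$, set

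$$F_n=I-\tau_n(G+\varepsilon_nI),\qquad u_{n+1}=(1-\alpha_n)u_n+\alpha_nS^n\big(F_n^{N_n}(u_n)\big).$$

We require that each $F_n$ have a Lipschitz constant $\psi_n$ with

$$\psi_n<1,\qquad\limsup_{n\to\infty}L\psi_n^{N_n}<1.\tag{5.2}$$

This can always be arranged without knowing $L$. Take $\tau_n=(\nu+\varepsilon_n)/(2\varrho+\varepsilon_n)^2$. By (5.1), we may then take $\psi_n^2=1-\tau_n(\nu+\varepsilon_n)$. Any $N_n\ge2\ln(n+2)/(\tau_n(\nu+\varepsilon_n))$ gives $\psi_n^{N_n}\le1/(n+2)$.

**Lemma 5.2** [24] *Let $a_n,c_n\ge0$ and $t_n\in[0,1]$, with $c_n\to0$ and $\sum t_n=\infty$. If $a_{n+1}\le(1-t_n)a_n+t_nc_n$ for all large $n$, then $a_n\to0$.*

**Theorem 5.3** *Let $(T,g,h)\in\mathcal D(k)$ with $k\le k_1$, and suppose that* (2.1) *has exactly one solution $u^*$. This is automatic if $k<k_1$, or if $\partial\varphi_0$ is onto and one-to-one. Let $S$ be nearly uniformly $L$-Lipschitzian with $Su^*=u^*$. Under* (5.2), *the sequence of Algorithm* 5.1 *converges strongly to $u^*$.*

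*Proof* By (5.1) and Lemma 2.5(c), $G+\varepsilon_nI$ has a unique zero $v_n$, and $F_n(v_n)=v_n$. If $\varepsilon_n=0$, then $v_n=u^*$. Otherwise the monotonicity of $G$ gives $\langle v_n,v_n-u^*\rangle\le0$. In both cases,

$$\|v_n-u^*\|^2\le\langle u^*,u^*-v_n\rangle.\tag{5.3}$$

So $\{v_n\}$ is bounded and $G(v_n)=-\varepsilon_nv_n\to0$. By Lemma 2.5(b), every weak sequential cluster point of $\{v_n\}$ is a zero of $G$. Hence $v_n\rightharpoonup u^*$, and (5.3) gives $v_n\to u^*$.

Choose $\beta\in(0,1)$ with $L\psi_n^{N_n}\le\beta$ for large $n$. We have

$$\|F_n^{N_n}(u_n)-u^*\|\le\psi_n^{N_n}\|u_n-v_n\|+\|v_n-u^*\|\le\psi_n^{N_n}\|u_n-u^*\|+2\|v_n-u^*\|.$$

Since $S^nu^*=u^*$, it follows that, for large $n$,

$$\|u_{n+1}-u^*\|\le\big(1-(1-\beta)\alpha_n\big)\|u_n-u^*\|+\alpha_nL\big(2\|v_n-u^*\|+b_n\big).$$

Now apply Lemma 5.2 with $t_n=(1-\beta)\alpha_n$. ∎

*Remark 5.4* The choice $\varepsilon_n=0$, $\tau_n=N_n=1$, $\psi_n=\psi$ recovers Algorithm 4.9 and Theorem 5.2 of [2]. That algorithm does need modification for large $L$. On $\mathbb R^2$ take $\varphi=0$, $h=I$, $\rho=\frac12$, $T(x_1,x_2)=g(x_1,x_2)=(-x_2,x_1)$ and $S(x_1,x_2)=(x_1+2x_2,0)$. Then $\psi=\frac12$, $S^n=S$ for $n\ge1$, and the unique solution $0$ is fixed by $S$. With $\alpha_0=0$, the unmodified iteration started at $(1,0)$ never moves.

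## 6 Resolvent dynamical systems

For $\lambda>0$, the dynamical system of [2] is

$$\frac{du}{dt}=\lambda\{J(g(u)-\rho T(u))-h(u)\},\qquad u(t_0)=u_0.\tag{6.1}$$

The Lyapunov argument of [2, Theorem 8.5], combined with Theorem 3.2, shows that $k_1$ is also the threshold for global exponential stability.

**Theorem 6.1** *For every triple in $\mathcal D(k)$, system* (6.1) *has a unique solution on $[t_0,\infty)$. If $k<k_1$ and $u^*$ is the solution of* (2.1), *then*

$$\|u(t)-u^*\|\le e^{-\lambda\pi(1-k/k_1)(t-t_0)}\|u_0-u^*\|,\qquad\forall t\ge t_0.$$

*If $k>k_1$, then for some special triple in $\mathcal D(k)$ no point attracts all trajectories.*

*Proof* The right side of (6.1) is globally Lipschitz continuous, which gives the first assertion. For $k<k_1$, inequality (5.1) yields

$$\frac d{dt}\|u-u^*\|^2=-2\lambda\langle G(u)-G(u^*),u-u^*\rangle\le-2\lambda\nu\|u-u^*\|^2,$$

and the estimate follows by integration. For $k>k_1$, Theorem 3.2(c) provides a special triple with two equilibria. ∎

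## 7 Summary and conclusion

For Lipschitz data with $h$ strongly monotone, condition (1.2) can be replaced by conditions that depend on the convex term. The threshold for unique solvability and for global exponential stability is $1+\rho m$. The threshold for solvability exceeds it by $\rho(\omega-m)$, up to an absolute factor. It is infinite exactly when the sets $\{\varphi\le c(1+\|\cdot\|^2)\}$, $c>0$, have compact components. It equals $1+\rho\omega$ under the hypotheses of Theorem 4.6.

Two questions remain open. We have not determined the best constant in (4.1); Example 4.10 shows only that it exceeds $1$, and our value is not optimized. Also, for $1+\rho m<k<1+\rho\omega$ our existence proof is topological, and we give no convergent algorithm in that range.
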